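# Elastic Key Ranges for Parameter Servers: Tight Bounds on Amortized Migration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to divide a fixed ordered key space among $n$ identical servers that join and leave. Each server may hold at most $k$ contiguous segments and at most $1+\epsilon$ times its fair share. Let $z=\min\{n,1/\epsilon\}$ be at least a large constant. We show that the optimal amortized migration per membership change, counted in fair shares, is $\Theta(z)$ for $k=1$ and

$$\Theta\Big(1+\sqrt{\log z/\log k}\Big)\qquad\text{for every }k\ge 2 .$$

In particular, two segments per server give exact balance with $O(\sqrt{\log n})$ amortized migration. The algorithm is deterministic and online, and the lower bound holds even for a cluster that only grows. We also show that consistent hashing cannot achieve such compact layouts. For $n^{-1/8}\le\epsilon\le c$, with $c$ a small constant, a consistent hash function that succeeds with probability $0.999$ on each set of $n$ to $2n$ servers needs $\Omega(\epsilon^{-2}\log n)$ segments per server. This matches the hash ring with virtual nodes.

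## 1 Introduction

Large machine learning models are stored on many machines, and in a cloud the set of machines keeps changing. The parameter server of Li et al. [13] makes three demands on this storage. Keys are ordered and should stay in a few contiguous segments, so that they can be sent and processed as vectors. Loads should be even. Adding or losing a server should move little data. Li et al. address these demands with a hash ring and logarithmically many virtual nodes per machine, and they keep the resulting assignment in a replicated table. They do not analyze how far the three demands are compatible.

Several existing schemes meet two of them. Consistent hashing [9] moves only the keys of the server that joins or leaves, but the ring needs $\Theta(\epsilon^{-2}\log n)$ virtual nodes per server to reach imbalance $1+\epsilon$ (see [2]). Cut-and-paste placement [5] is exactly balanced and moves the minimum on a join, but its fragmentation is unbounded. Jump hashing [11], multi-probe hashing [2] and hashing with bounded loads [14, 1] place keys individually and give up contiguity. Range partitioning methods [6, 10] keep contiguity and even allow key insertions, but balance only within a constant factor. The closest work is round-hashing [7]. It achieves imbalance $1+\epsilon$ with one segment per server by moving $O(1/\epsilon)$ fair shares per join. Related questions have been studied for memory allocators, where objects of fixed sizes may be moved [8] or fragmented [3]. In our problem, every server's share changes with every operation.

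In this paper, we determine the trade-off among the three demands up to constant factors, for identical servers and a fixed key space. We call the data moved by an operation, counted in fair shares, its *overhead*. We write $z=\min\{n,1/\epsilon\}$, and the lower bounds on overhead assume that $z$ exceeds an absolute constant.

**Two segments suffice.** With $k\ge2$ segments per server, a deterministic algorithm has amortized overhead $O(1+\sqrt{\log z/\log k})$. This includes exact balance, $\epsilon=0$. A randomized version meets the bound in expectation for each operation of any fixed sequence (Theorem 4).

**The square root is optimal.** Every way of growing from $n$ to $2n$ servers has average overhead $\Omega(1+\sqrt{\log z/\log k})$. With one segment the bound is $\Omega(z)$, so round-hashing is optimal in its class (Theorem 5). The second segment therefore reduces the overhead from order $z$ to order $\sqrt{\log z}$, while constant overhead requires $z^{\Omega(1)}$ segments.

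**Virtual nodes are necessary for consistent hashing.** For $n^{-1/8}\le\epsilon\le c$ and success probability $0.999$ on sets of $n$ to $2n$ servers, no consistent hash function improves on the ring's number of segments by more than a constant factor (Theorem 7). Our algorithm escapes this bound by keeping a table and by moving some keys between surviving servers.

To our knowledge, neither the two-segment bound nor these lower bounds were known. All logarithms are to base 2.

## 2 Architecture

### 2.1 Overview

We model the keys as $[0,1)$ with Lebesgue measure. A fixed, nonuniform and atomless workload reduces to this case by passing to quantiles.

**Definition 1 (Layout)** *A layout assigns each key to one of $n$ servers, so that each server owns a finite, possibly empty, union of half-open intervals. The maximal intervals of a server are its segments, and their total length is its load. In a $(k,\epsilon)$-layout, each server has at most $k$ segments and load at most $(1+\epsilon)/n$.*

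Let $d(P,Q)$ be the measure of the keys whose owners differ in layouts $P$ and $Q$. This distance satisfies the triangle inequality. If a join or leave changes $P$ into $Q$, its *overhead* is $n\,d(P,Q)$, where $n$ is the larger of the two cluster sizes. Under exact balance the overhead is at least 1.

Throughout, $0\le\epsilon\le1$ and $z=\min\{n,1/\epsilon\}$, with $z=n$ when $\epsilon=0$. We set

$$\Phi_1(z)=z,\qquad \Phi_k(z)=1+\sqrt{\frac{\log z}{\log k}}\quad(k\ge2).$$

Our lower bounds cover finite key sets, by viewing each key as a short interval. For the upper bounds, place the keys at equally spaced points. This rounding changes each load by at most $k$ keys and each migration by $O(kn)$ keys.

### 2.2 Examples

Three informal examples with exact balance motivate the construction.

**A line.** Give each server one interval. On a join, every server must give up about $1/n^2$. These slivers reach the newcomer by shifting boundaries along the line. A typical sliver passes through order $n$ servers, so the overhead is of order $n$.

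**A tree.** A server with two segments can grow in one place while shrinking in another. Such servers can connect distant parts of the key space into a binary tree. Slivers then pass through $O(\log n)$ servers.

**Staggered counters.** To beat the tree, we collect slivers only within small blocks. Each block accumulates a *reserve*, which eventually goes to a newcomer. Until then, other servers borrow the reserve in pieces that follow the digits of its size. Take four blocks, base 2, and a quarter share as the unit:

| | Block 0 | Block 1 | Block 2 | Block 3 |
|---|---|---|---|---|
| Before a join | empty | 1 | 2 | 2 + 1 |
| After the join | 1 | 2 | 2 + 1 | 4, given to the newcomer |

Both rows contain two borrowed pieces of size 1 and two of size 2. A server that loses a piece can therefore take another of the same size, and no further balancing is needed. A large base gives few digits but needs large blocks. Equalizing the two costs gives the square root.

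Splitting a set according to the digits of its size is the logarithmic method of Bentley and Saxe [4]. What we add is the staggering, which keeps the multiset of pieces constant.

## 3 Toward Exact Balance and Elasticity

In Sections 3.1–3.3 we fix $k\ge2$ and a power of two $N\ge4$, and grow the cluster from $N$ to $4N$ servers with exact balance. Section 3.4 treats general operation sequences.

### 3.1 Blocks and Reserves

Let $K=2^{\lceil\sqrt{\log N\log k}\,\rceil}$, and let $L\ge0$ be the largest integer with $4LK^{L+1}\le N$. Set $S=K^L$ and $G=N/S$. Then $G$ is a power of two with

$$\max\{4,4LK\}\le G<4(L+1)K^2 .$$

Since $L\le\log N/\log K$, it follows that

$$1+L+\frac{\log G}{\log k}=O(\Phi_k(N)).\tag{1}$$

Cut the key space into equal *blocks* $j=0,\dots,S-1$, and give each block $G$ initial servers. Write $j=\sum_{i<L}j_iK^i$ in base $K$. In block $j$, designate $j_i$ servers as *borrowers of level $i$*. At most $G/4$ servers of a block are borrowers. A borrower of level $i$ has *weight* $1-K^i/S\ge1/2$. Every other server has weight 1.

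Let time $t$ run continuously through $[N,4N]$, and define the counter of block $j$ by

$$y_j(t)=(t-N+j)\bmod S .$$

A *base layout* at time $t$ gives each server of weight $w$ a set of measure $w/t$ inside its block. It also gives the block's reserve a set of measure $y_j(t)/(St)$.

When a counter reaches $S$, its reserve has measure $1/t$. The reserve is then handed to a new server of weight 1, and an empty reserve is opened. This happens in exactly one block at each integer $t>N$. The prescribed measures fill each block, because

$$\frac1t\Big(G-\frac jS+\frac{t-N+j}{S}\Big)=\frac1S .$$

### 3.2 Collecting Keys within a Block

**Lemma 2** *The base layouts can be chosen with the following properties.*

*(a) Each reserve has a fixed ordering of the keys that it acquires, and at all times it is an initial part of that ordering.*

*(b) Every server has at most $k$ base segments. The base segments of a borrower, together with any consecutive part of any one reserve's ordering, form at most $k$ segments.*

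*(c) Between consecutive integer times, the keys that change base owner have total measure $O((1+\log G/\log k)/N)$. Here a reserve and the server that receives it count as one owner.*

**Proof.** At time $N$, lay out each block with one interval per owner. Put the reserve first. Follow it with the servers in groups of four, with at most one borrower per group.

*Case $2\le k<100$.* We use two segments per server. The interval initially occupied by a group is a *cell*, and the first cell also includes the reserve. Cells never move. Each cell $v$ has length $|v|\in[3.5/N,5/N]$. Arrange the cells of a block in a binary tree of depth at most $\log G$, rooted at the first cell. Let $\mu_v$ be the total length of the cells in the subtree of $v$.

Each cell stores an ordered list of intervals. We specify their sizes in *shares*, where one share has length $1/t$.

On the edge from a parent $u$ to a child $v$, one server of weight 1 is *in transit*. Its interval in $u$ shrinks, and its interval in $v$ grows, at $\mu_v$ shares per unit time. At the start, and whenever a transit finishes, we choose a server of weight 1 that lies wholly in $u$ and is not in transit. We open an empty interval for it at the right end of $v$.

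The reserve grows at $1/S=\mu_{\rm root}$ shares per unit time, and each new reserve is opened at the left end of the root cell. All other intervals have constant size in shares.

The content of cell $v$ grows at rate $\mu_v-\sum_{v'\text{ child of }v}\mu_{v'}=|v|$. It therefore equals $t|v|$ shares, and the cell is always exactly full.

The required choices are always possible. A cell holds at least $3.5$ shares. At most three shares are taken by its borrower, its growing interval, and the server in transit to its other child. The remainder consists of eligible servers. Each transit lasts $1/\mu_v$, so only finitely many choices are made.

Ordering each reserve from left to right gives (a). A borrower has one base segment, any other server has at most two, and a consecutive part of a reserve is an interval. This gives (b).

For (c), a cell holds at most 20 shares and hence at most 24 intervals. The length of each interval in $v$ changes at rate at most $\mu_v/N+1/N^2\le2\mu_v/N$. The endpoints in $v$ thus have total speed $O(\mu_v/N)$. A key changes owner only when an endpoint reaches it. Summing over all blocks, $\sum_v\mu_v\le1+\log G$. Since $k<100$, this proves (c).

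*Case $k\ge100$.* Let $b=\lfloor(k-53)/17\rfloor\ge2$. Cut each block into *pages* of length $1/(8(b+3)N)$. Arrange its servers in a $b$-ary tree, filled level by level in order of arrival, and regard the reserve as the parent of the root. A block has at most $4G$ servers, so the depth is $O(1+\log G/\log k)$.

Let $W_v$ be the current total weight in the subtree of server $v$. Server $v$ passes keys to its parent at rate $W_v/t^2$. It passes one page at a time, from left to right, each time choosing a page that it owns completely. A server of weight $w$ then has net loss rate $w/t^2$. Its load stays $w/t$, and the reserve has the required measure by conservation.

A server owns parts of at most $b+3$ incomplete pages, with one interval in each. One is the page that it is passing, at most $b$ are being passed by its children, and at most two date from its arrival. When it must choose a new page, it has at most $b+2$ incomplete pages. Its load is at least $1/(8N)$, which is the length of $b+3$ pages, so it owns a complete page. The rates are bounded, so again only finitely many choices are made.

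A server owns at most $8(b+3)$ complete pages, and hence at most $9(b+3)$ segments. Order each reserve by time of acquisition, starting with its initial interval from left to right. This gives (a). Any consecutive part of this ordering has at most $8(b+3)+2$ segments. The two bounds sum to $17b+53\le k$, which gives (b).

Finally, the total weight over all blocks is at most $t$. The total rate of movement is therefore $\sum_vW_v/t^2=O((1+\log G/\log k)/t)$, which gives (c). ■

### 3.3 Lending the Reserves

**Proposition 3** *For every $k\ge1$ and every power of two $N\ge4$, there are $(k,0)$-layouts $P_N,\dots,P_{4N}$, with $P_t$ on servers $1,\dots,t$, such that $d(P_t,P_{t+1})=O(\Phi_k(N)/N)$ for all $N\le t<4N$.*

**Proof.** For $k=1$, use equal intervals and the bound $d\le1$. For $k\ge2$, start from the base layouts of Lemma 2.

At an integer time $t$, consider a reserve with counter $y$. Cut $[0,y)$ into intervals of lengths $K^{L-1},\dots,K,1$, longest first. The number of intervals of length $K^i$ is the $i$-th digit of $y$. Each such interval $[x,x+K^i)$ defines a *piece of level $i$*. It consists of the keys whose positions in the reserve's ordering lie in

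$$\Big[\frac{x}{St},\ \frac{x+K^i}{St}\Big).$$

At every integer time, the counters are a permutation of $0,\dots,S-1$. The number of pieces of level $i$ is therefore $\sum_j j_i$, which equals the number of borrowers of level $i$. Give each borrower one piece of its level, from any block. Its load becomes

$$\frac{1-K^i/S}{t}+\frac{K^i}{St}=\frac1t .$$

By Lemma 2(b), the result $P_t$ is a $(k,0)$-layout.

It remains to coordinate these assignments over time. When a counter goes from $y$ to $y+1$, let $K^i$ be the largest power of $K$ dividing $y+1$. The pieces of levels below $i$ disappear, one new piece of level $i$ appears, and all other pieces survive. If $i=L$, the new piece is the whole reserve and goes to the joining server.

Surviving pieces keep their borrowers. The number of pieces at each level below $L$ is constant, so the released borrowers can be matched to the new pieces of their levels.

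A key that changes owner between $P_t$ and $P_{t+1}$ falls into one of three classes.

1. It changes base owner. Lemma 2(c) bounds the measure of these keys.
2. It lies in a new piece. At most $S/K^i$ blocks create a piece of level $i$, and each such piece has measure at most $K^i/(SN)$. The total over $0\le i\le L$ is at most $(L+1)/N$.
3. It enters a surviving piece. The endpoints of such a piece move down the fixed ordering by at most $1/t-1/(t+1)\le1/N^2$. There are at most $N$ pieces, so the total is at most $1/N$.

Adding the three bounds and applying (1) completes the proof. ■

### 3.4 Joins, Leaves and Failures

We now allow slack and arbitrary membership changes. Growing separate parts of the key space in turn is the device used in linear hashing with partial expansions [12] and in round-hashing [7]. The table of slots and the periodic rebuilding are standard.

**Theorem 4** *Let $k\ge1$ and $0\le\epsilon\le1$. Consider any sequence of joins and leaves that starts with one server and never empties the cluster. A deterministic online algorithm maintains a $(k,\epsilon)$-layout in which every load is also at least $(1-\epsilon)/n$. Each operation has overhead $O(\Phi_k(z))$, apart from rebuilds that add $O(1)$ amortized overhead. A randomized version maintains the same guarantees on the layout and has expected overhead $O(\Phi_k(z))$ for each operation of any fixed sequence.*

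**Proof.** For a power of two $N\ge4$, we first build layouts for all $n\in[N,4N]$. Let $N_0$ be the least power of two that is at least $\max\{4,\min\{N,1/\epsilon\}\}$. Cut the key space into $g=N/N_0$ equal parts. In each part, run a scaled copy of Proposition 3 with $N_0$ initial servers. Send joins to the parts in cyclic order.

Each part has $\lfloor n/g\rfloor$ or $\lceil n/g\rceil$ servers, and these numbers lie in $[N_0,4N_0]$. Hence all loads lie within $(1\pm1/N_0)/n$. If $g>1$ then $1/N_0\le\epsilon$, and if $g=1$ the balance is exact. Consecutive layouts are at distance $O(\Phi_k(N_0)/N)$. Since $N_0\le4z$, the overhead is $O(\Phi_k(z))$.

Regard the labels $1,\dots,n$ as *slots*, and keep a table from slots to machines. A joining machine takes slot $n+1$. When the machine in slot $i$ leaves, return to the layout for $n-1$ slots. If $i\ne n$, put the machine from slot $n$ into slot $i$. A key whose slot is unchanged and differs from $i$ stays on its machine, so this adds only $O(1)$ overhead.

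The deterministic algorithm starts with $N=4$ and uses equal intervals when $n<4$. When $n$ reaches $4N$, or reaches $N>4$, it sets $N=n/2$ and rebuilds. A rebuild has overhead $O(n)$ and follows $\Omega(n)$ operations without a rebuild.

The randomized algorithm draws $\alpha$ uniformly from $[1,2)$ once. For $n\ge8$ it uses the power of two $N$ with $\alpha N\le n<2\alpha N$, and for $n<8$ it uses equal intervals. Sizes $n$ and $n+1$ use different values of $N$ with probability $O(1/n)$. Rebuilding therefore adds $O(1)$ expected overhead. ■

Replication can be added much as on the ring of [13]. To keep $\rho<n$ copies, store the keys of slot $i$ in slots $i,\dots,i+\rho-1$ modulo $n$. Each machine then stores at most $\rho k$ segments, of total measure at most $\rho(1+\epsilon)/n$. A key that changes slot needs at most $\rho$ new copies. Among the other keys, only those in $O(\rho)$ slots are affected, and each needs at most two new copies. The amortized traffic per operation is thus $O(\rho\,\Phi_k(z)/n)$.

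## 4 Theoretical Limits

### 4.1 Migration

The next theorem concerns arbitrary sequences of layouts. It therefore applies to offline algorithms and to every run of a randomized algorithm. The proof charges movement to different time scales, in the spirit of the data structure lower bounds of [15].

**Theorem 5** *There are absolute constants $c>0$ and $z_0$ with the following property. Let $k\ge1$ and $z=\min\{n,1/\epsilon\}\ge z_0$. If $P_t$ is a $(k,\epsilon)$-layout on servers $1,\dots,t$ for each $n\le t\le2n$, then*

$$M:=\sum_{t=n}^{2n-1}d(P_t,P_{t+1})\ \ge\ c\,\Phi_k(z).$$

*In particular, these $n$ joins have average overhead at least $c\,\Phi_k(z)$.*

**Proof for $k\ge2$.** The new servers end with total load at least $(1-\epsilon)/2$, so $M\ge1/4$.

We first show that every large set of servers must shed load. Suppose $h\ge8\epsilon n$ and $n\le a<a+h\le2n$. Let $U\subseteq\{1,\dots,a\}$ have $|U|\ge a/2$. Applying the load bound to its complement shows that $U$ has load at least $(1+\epsilon)|U|/a-\epsilon$ in $P_a$. In $P_{a+h}$ it has load at most $(1+\epsilon)|U|/(a+h)$. Its load therefore falls by at least

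$$\frac{|U|\,h}{a(a+h)}-\epsilon\ \ge\ \frac{h}{4n}-\epsilon\ \ge\ \frac h{8n}.\tag{2}$$

Set

$$r=\lceil100M\rceil,\qquad K=20k(2k+1)^r,\qquad h_0=\max\{1,\lceil8\epsilon n\rceil\}\le 9n/z .$$

We claim that $h_0K^r>n$. The claim gives $\log(z/9)<r\log K=O(M^2\log k)$, which together with $M\ge1/4$ proves the theorem. Suppose instead that $h_0K^r\le n$.

*Choosing a time scale.* Let $H$ be the largest multiple of $h_0K^r$ that is at most $n$, so that $H\ge n/2$. For $0\le\ell\le r$, cut $[n,n+H]$ into stretches of length $h_0K^\ell$. Let $D_\ell$ be the sum, over these stretches, of the distance between the first and last layouts. The triangle inequality gives $M\ge D_0\ge\dots\ge D_r\ge0$. Hence some $\ell<r$ has $D_\ell-D_{\ell+1}\le M/r$.

Fix this $\ell$ and put $h=h_0K^\ell$. Call the stretches of length $h$ *steps*, and those of length $Kh$ *windows*. A key *moves* in a step if its owners at the two ends of the step differ. Within a window, a key is *simple* if it moves in exactly one step, and *repeated* if it moves in at least two.

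Let $\beta_s$ be the measure of the repeated keys that move in step $s$. A key that moves $q\ge2$ times in a window is counted $q$ times in $D_\ell$ and at most once in $D_{\ell+1}$. Since $q\le2(q-1)$,

$$\sum_s\beta_s\le2(D_\ell-D_{\ell+1})\le 2M/r.\tag{3}$$

*Simple keys follow a graph of bounded in-degree.* Fix a window. The segment endpoints of its first and last layouts cut the key space into at most $4kn$ intervals, which we call *atoms*. The owner of an atom in the first layout is its *tail*, and its owner in the last layout is its *head*. A simple key moves from the tail of its atom to the head.

An atom is *active* in a step if one of its simple keys moves in that step. It is *fresh* in the first step in which it is active.

Suppose an atom with head $v$ is active but not fresh in step $s$. At the start of the step, it contains a simple key that has already moved to $v$ and another that has not. So its interior contains an endpoint of a segment that $v$ holds at that time. Each server is therefore the head of at most $2k$ such atoms in step $s$.

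Let $Z_s$ consist of the servers that join in step $s$ and the tails of the atoms that are fresh in $s$. Over the window, $\sum_s|Z_s|\le n+4kn\le5kn$. Hence at least half of its steps satisfy $|Z_s|\le10kn/K$. Call these steps *quiet*.

*Quiet steps are expensive.* Fix a quiet step $s$. Let $B_0=Z_s$. Obtain $B_{i+1}$ from $B_i$ by adding the tails of all atoms that are active in $s$ and have their heads in $B_i$. Tails of fresh atoms already lie in $B_0$, so

$$|B_i|\le(2k+1)^i|Z_s|\le n/2\qquad(0\le i\le r).$$

For $i<r$, apply (2) to the servers outside $B_i$ that are present at the start of the step. All joining servers lie in $B_i$. So keys of measure at least $h/(8n)$ move from outside $B_i$ into $B_i$, and all but $\beta_s$ of this measure is simple. These simple keys start the step in $B_{i+1}\setminus B_i$, so different values of $i$ count disjoint sets of keys. The step thus moves measure at least $r\,(h/(8n)-\beta_s)$.

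Over all windows there are at least $H/(2h)\ge n/(4h)$ quiet steps. Summing over them and using (3) gives

$$M\ \ge\ D_\ell\ \ge\ \frac r{32}-2M\ >\ M .$$

This contradiction proves the claim.

**Proof for $k=1$.** Let $h=\max\{1,\lceil48\epsilon n\rceil\}\le49n/z$. For large $z_0$ we have $h\le n/100$ and $\epsilon\le1/500$. It suffices to show that $d(P_a,P_{a+h})\ge1/400$ whenever $n\le a\le2n-h$, since there are $\Omega(z)$ disjoint stretches of this form.

Rescale lengths so that the load bound in $P_{a+h}$ is 1. The bound in $P_a$ is then $1+h/a\le1.01$. The *deficit* of a server is its load bound minus its load. In either layout, the deficits sum to at most $2\epsilon n$.

Number the servers of $P_a$ from left to right, with empty servers last. Call a server *steady* if it keeps keys of length at least $0.95$. Steady servers appear in the same order in both layouts. The left endpoints $x_i$ and $x_i'$ of a steady server in the two layouts satisfy $|x_i-x_i'|\le0.06$.

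Let $\lambda=\lfloor a/(2h)\rfloor$, so that $\lambda h/a\in[0.49,0.5]$. If $i$ and $i+\lambda$ are both steady, then

$$x_{i+\lambda}-x_i=\lambda+\frac{\lambda h}a-A_i,\qquad x'_{i+\lambda}-x'_i=q_i-A_i' .$$

Here $q_i$ is an integer, and $A_i$ and $A_i'$ are the total deficits of the intervals between the respective endpoints. The two left-hand sides differ by at most $0.12$, so $A_i+A_i'\ge1/3$.

Each deficit is counted for at most $\lambda$ values of $i$. Hence at most $12\lambda\epsilon n\le a/8$ of the pairs $(i,i+\lambda)$ consist of two steady servers. There are at least $a/2$ pairs, and each server lies in at most two. So at least $3a/16$ servers are not steady.

Each of these loses length at least $0.05$ minus its deficit in $P_a$. Together they lose at least $0.05\cdot3a/16-2\epsilon n\ge n/200$. The unit of length is at least $1/(2n)$, so $d(P_a,P_{a+h})\ge1/400$. ■

Intuitively, an algorithm with $k\ge2$ can pay in two ways. It can move the same keys again at many time scales, as the counters do. Or it can cover a wide range of scales without doing so, which forces load along long chains of servers, as in the tree. The construction of Section 3 pays about equally for both.

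### 4.2 Virtual Nodes

We finally ask whether a better consistent hash function could avoid virtual nodes. We assume only the monotonicity property of Karger et al. [9].

**Assumption 6 (Consistency)** *A random family specifies a layout $P_A$ for each nonempty subset $A$ of a set $W$ of machines. In every realization, if $A\subseteq B$ and the owner of a key in $P_B$ belongs to $A$, then the key has the same owner in $P_A$.*

Call $A$ *good* if $P_A$ has at most $k|A|$ segments in total and all its loads are at most $(1+\epsilon)/|A|$. Here $k$ bounds only the average number of segments per server. The ring achieves this with high probability for $k=O(\epsilon^{-2}\log n)$ (see [2]).

**Theorem 7** *There are absolute constants $c>0$ and $n_0$ with the following property. Let Assumption 6 hold with $|W|=2n$, where $n\ge n_0$ and $n^{-1/8}\le\epsilon\le c$. If each $A\subseteq W$ with $|A|\ge n$ is good with probability at least $0.999$, then $k\ge c\,\epsilon^{-2}\log n$.*

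**Proof.** We plant an overloaded server and then apply the standard second moment method. Suppose $k<c\,\epsilon^{-2}\log n$. Then $k=O(n^{1/4}\log n)$.

*A sparse graph of transfers.* Choose a uniform $n$-element subset $T\subset W$. Form $X$ by adding each machine of $W\setminus T$ to $T$ independently with probability $1/2$.

For $i\in T$ and $j\notin T$, let $a_{ij}$ be the measure of the keys owned by $j$ in $P_W$ and by $i$ in $P_{W\setminus\{j\}}$. By consistency, in any server set containing $T$ these keys belong to $j$ if $j$ is present, and to $i$ otherwise.

We have $\mathbb E\sum a_{ij}\ge1/4$ and $\sum a_{ij}\le1$, so $\sum a_{ij}\ge1/8$ with probability at least $1/7$. By Markov's inequality, the conditional probability that $X$ is not good, given the family and $T$, exceeds $0.02$ with probability at most $1/20$. Since $1/7>0.002+1/20$, we can fix the family and $T$ so that $T$ and $W$ are good and

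$$\sum a_{ij}\ge1/8,\qquad \Pr[X\text{ is not good}]\le0.02.\tag{4}$$

Consider the bipartite graph with an edge of weight $a_{ij}$ whenever $a_{ij}>0$. Each edge corresponds to a different interval of the common refinement of $P_T$ and $P_W$, so there are at most $3kn$ edges. The total weight at each vertex is at most $2/n$.

Delete all vertices of degree above $D=200k$. There are at most $0.03n$ of them, so weight at least $1/16$ remains. Let $I$ be the set of $i\in T$ with remaining weight at least $1/(32n)$. Then $|I|\ge n/64$.

*Planting an overload.* Put $p=2^{19}\epsilon$, which is at most 1 for small $c$. For $i\in I$, define probabilities $p_{ij}$ as follows. If a remaining edge at $i$ has $a_{ij}\ge p/(512n)$, set $p_{ij}=1$ for one such $j$. Otherwise set $p_{ij}=p$ for every remaining neighbor $j$. All other $p_{ij}$ are zero.

Choose $i\in I$ uniformly and independently of $X$. Form $Y$ by deleting each $j$ from $X$ independently with probability $p_{ij}$. By consistency, $i$ keeps all its keys and gains at least $\Gamma=\sum_{j\in X\setminus Y}a_{ij}$.

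For each $i$, we have $\Gamma\ge p/(512n)=1024\epsilon/n$ with probability at least $1/2$. In the first case this is immediate. In the second case, $\mathbb E\Gamma\ge p/(64n)$ and $\operatorname{Var}\Gamma\le\mathbb E\Gamma\cdot p/(512n)$. Chebyshev's inequality then gives $\Pr[\Gamma<\mathbb E\Gamma/2]\le1/2$.

If $X$ is good, the deficits below the bound $(1+\epsilon)/|X|$ are nonnegative and sum to $\epsilon$. So at most $n/512\le|I|/8$ servers have deficit above $512\epsilon/n$. Deleting at most $D$ machines raises the load bound by at most $2D/n^2$, which is at most $\epsilon/n$ for large $n$. A gain of $1024\epsilon/n$ exceeds the sum of these two margins. Therefore

$$\Pr[Y\text{ is not good}]\ge\tfrac12-\tfrac18-0.02>\tfrac14.\tag{5}$$

*Comparing the two distributions.* Let $\xi_j=1$ if $j$ is present and $\xi_j=-1$ otherwise. The density $\Lambda$ of the law of $Y$ with respect to the law of $X$ satisfies

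$$\Lambda=\frac1{|I|}\sum_{i\in I}\prod_j(1-p_{ij}\xi_j),\qquad \mathbb E\,\Lambda(X)^2=\frac1{|I|^2}\sum_{i,i'\in I}\prod_j(1+p_{ij}p_{i'j}).$$

The last product equals 1 unless $i$ and $i'$ share a remaining neighbor. For each $i$, this happens for at most $D^2$ values of $i'$. By Cauchy–Schwarz, the product is always at most $\exp(\max\{1,Dp^2\})$. Since $Dp^2=O(c\log n)$, this is at most $n^{1/4}$ for small $c$ and large $n$. Hence $\mathbb E\Lambda(X)^2\le1+64D^2n^{-3/4}\le2$.

Cauchy–Schwarz and (4) now give $\Pr[Y\text{ is not good}]\le\sqrt{2\cdot0.02}=1/5$, which contradicts (5). ■

Intuitively, a server with about $k$ segments depends on $O(k)$ neighbors. An $\epsilon$-fraction too few of them are present with probability $e^{-O(k\epsilon^2)}$. Among $n$ servers this happens somewhere unless $k\epsilon^2$ is at least of order $\log n$.

## 5 Conclusion

We determined, up to constant factors, the amortized migration needed to keep a fixed ordered key space balanced over identical servers with $k$ segments each. With $z=\min\{n,1/\epsilon\}$ large, it is $\Theta(z)$ for one segment and $\Theta(1+\sqrt{\log z/\log k})$ for two or more. We also showed that, in the range of Theorem 7, the hash ring uses the optimal number of segments among consistent hash functions, up to a constant factor.

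The results are asymptotic, and we have not optimized the constants or measured an implementation. We leave open whether the deterministic bound can hold for every single operation, and what the trade-off becomes when keys are inserted or server capacities vary.
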